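# A short stability proof for the hybrid method for diagonal equilibrium systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. A. Vavasis showed that the "nullspace-scaled hybrid" method recovers the potentials of an equilibrium system with an error bound independent of the weight matrix. The setting is a positive diagonal weight matrix, a constraint matrix of full column rank, and a right-hand side whose second block is zero. We give a short, self-contained proof of his main theorem, in every $p$-norm and with a smaller bound. Like the original, it assumes a well-conditioned nullspace basis and a sufficiently small backward error. The underlying norm bound is obtained from one inner product, without compactness or determinants. We also construct the basis and bound the effect of roundoff in it, assuming backward stable solves and correct tests for linear dependence.

## 1 Equilibrium systems

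Consider the linear system

$$\begin{pmatrix} D & -A \\ A^T & 0 \end{pmatrix} \begin{pmatrix} \mathbf{x} \\ \mathbf{y} \end{pmatrix} = \begin{pmatrix} \mathbf{b} \\ \mathbf{0} \end{pmatrix}. \tag{1}$$

In an electrical network, $D$ holds the resistances, $A$ the connections, and $\mathbf{b}$ the battery voltages. The unknown of interest is the vector $\mathbf{y}$ of node potentials. Two assumptions are in force throughout.

**A1.** *$D=\mathrm{diag}(d_1,\ldots,d_m)$, with every $d_i>0$.*

**A2.** *$A$ is a real $m\times n$ matrix with independent columns, and $m>n$.*

Vavasis [1992] asked for an algorithm whose error in $\mathbf{y}$ has a bound that does not involve $D$, however widely the $d_i$ are spread. He gave examples on which the textbook algorithms fail, and proved that the **nullspace-scaled hybrid** (NSH) method succeeds. His main theorem is Theorem 3 of that paper. It depends on a norm bound of Stewart [1989], and it is put to use by a construction of a nullspace basis $V$ for $A^TD^{-1}$.

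We prove the norm bound in Section 2 and the main theorem in Section 3. Section 4 treats the construction of $V$. No result from the literature is assumed. The following table shows what has changed.

| Step | Earlier arguments | This paper |
|---|---|---|
| Norm bound | Compactness and separation, or Cramer's rule and Cauchy–Binet | One inner product |
| Error in $\mathbf{y}$ | Condition number of $[A,V]$, then a general perturbation theorem | Direct estimate of the residual |
| Size of $V$ | Duality, and a lower bound on nonzero entries of minimal null vectors | A known limit argument |
| Roundoff in $V$ | Componentwise relative errors, through the same lower bound | Absolute errors, multiplied by ratios at most 1 |

Hough and Vavasis [1997] later obtained a bound of the same kind by complete orthogonal decomposition. Their result concerns a different algorithm, and it also relies on the norm bound.

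We fix $1\le p\le\infty$ and write $\|\cdot\|$ for the vector $p$-norm and the induced matrix norm. Row vectors are measured as matrices with one row.

## 2 The norm bound

Define

$$L=(A^TD^{-1}A)^{-1}A^TD^{-1}.$$

Then $LA=I$, and elimination of $\mathbf{x}$ from (1) gives $\mathbf{y}=-L\mathbf{b}$. Let

$$\chi_A=\sup_D\|L\|,\qquad \bar\chi_A=\sup_D\|AL\|,$$

where $D$ ranges over all matrices satisfying A1.

**Theorem 1 (Dikin, Stewart, Todd).** *For $A$ satisfying A2, both $\chi_A$ and $\bar\chi_A$ are finite.*

This theorem has been found several times; Forsgren and Sporre [2001] survey its history. Stewart [1989] separates a compact set from a closed set, and Todd [1990] argues geometrically. The shortest earlier proof we know goes back to Dikin [1974] and to Ben-Tal and Teboulle [1990]. It uses Cramer's rule and the Cauchy–Binet formula to write $L\mathbf{b}$ as an average of solutions of square subsystems. Holmes [2027, Section 3.1] gives a compact account.

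The proof below uses the fact that $D$ preserves signs, as Stewart's does. The reduction to finitely many sign patterns is also familiar from the geometric approach; see Hanke and Neumann [1993]. The simplification is to fix one test vector for each pattern before $D$ is given.

**Proof.** For each sign pattern in $\{-,0,+\}^m$ that occurs in the nullspace of $A^T$, fix one null vector $\mathbf{u}$ with that pattern. Scale it so that its nonzero entries have magnitude at least 1. These vectors form a finite set $U$, chosen from $A$ alone.

Given $D$ and $\mathbf{s}\in\mathbb{R}^m$, put $\mathbf{v}=\mathbf{s}-AL\mathbf{s}$. Then $A^TD^{-1}\mathbf{v}=\mathbf{0}$. Since $\mathbf{v}$ has the same signs as $D^{-1}\mathbf{v}$, it has the same signs as some $\mathbf{u}\in U$. Using $\mathbf{u}^TA=\mathbf{0}^T$, we get

$$\|\mathbf{v}\|\le\sum_i|v_i|\le\mathbf{u}^T\mathbf{v}=\mathbf{u}^T\mathbf{s}\le\|\mathbf{u}\|_1\,\|\mathbf{s}\|.$$

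Hence $\bar\chi_A\le1+\max_{\mathbf{u}\in U}\|\mathbf{u}\|_1$. Since $L=(A^TA)^{-1}A^T(AL)$, the constant $\chi_A$ is finite too. ∎

The determinantal proof also yields exact formulas for the two constants, which ours does not. Nothing is lost by this below, because the error bounds are stated in terms of the suprema themselves.

## 3 Stability of the hybrid algorithm

The NSH method takes an $m\times(m-n)$ matrix $V$ whose columns are a basis for the nullspace of $A^TD^{-1}$, and solves the square system

$$A\mathbf{y}+V\mathbf{q}=-\mathbf{b}. \tag{2}$$

Since $LA=I$ and $LV=0$, multiplication by $L$ shows that (2) and (1) determine the same $\mathbf{y}$.

We measure the quality of $V$ by a number $\theta>0$ such that

$$\|A\|\cdot\|\mathbf{q}\|\le\theta\,\|V\mathbf{q}\|\quad\text{for all }\mathbf{q}, \tag{3}$$

and we use Vavasis's constant

$$\kappa_A=2\chi_A\|A\|+2\theta(1+\bar\chi_A).$$

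Note that $\chi_A\|A\|\ge\|LA\|=1$, so $\kappa_A\ge1$. Here is the main theorem.

**Theorem 2.** *Assume A1 and A2. Let $A^TD^{-1}V=0$, and let (3) hold. Suppose that*

$$(A+E)\hat{\mathbf{y}}+(V+F)\hat{\mathbf{q}}=-\mathbf{b}+\mathbf{e}, \tag{4}$$

*where $\|[E,F]\|\le2\epsilon\|A\|$, $\|\mathbf{e}\|\le\epsilon\|\mathbf{b}\|$, and $\epsilon\le1/(3\kappa_A)$. Then the vector $\mathbf{y}$ in (1) satisfies*

$$\|\mathbf{y}-\hat{\mathbf{y}}\|\le3\epsilon\,\kappa_A\chi_A\|\mathbf{b}\|\le\frac32\,\epsilon\,\frac{\kappa_A^2}{\|A\|}\,\|\mathbf{b}\|. \tag{5}$$

**Remarks.**

1. This contains Theorem 3 of Vavasis [1992]. That theorem assumes $\|V\|=\|A\|$, $\|V\mathbf{q}\|\ge\|V\|\,\|\mathbf{q}\|/\theta$ for all $\mathbf{q}$, and $\|[E,F]\|\le\epsilon\|[A,V]\|$, with the same conditions on $\mathbf{e}$ and $\epsilon$. These hypotheses imply ours, since they give $\|[A,V]\|\le2\|A\|$. Its conclusion is the bound $3\epsilon\kappa_A^2\|\mathbf{b}\|/\|A\|$.

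2. The first bound in (5) is linear in $\theta$, whereas the original is quadratic.

3. Estimate (7) below is the calculation from Vavasis's Lemma 2, applied to the computed vector. Used this way, it makes a separate perturbation theorem unnecessary.

**Proof.** Put $\mathbf{s}=A\hat{\mathbf{y}}+V\hat{\mathbf{q}}$, and let $\mathbf{r}=\mathbf{s}+\mathbf{b}$ be the residual. From $LA=I$, $LV=0$, and $\mathbf{y}=-L\mathbf{b}$, we have

$$\hat{\mathbf{y}}=L\mathbf{s},\qquad V\hat{\mathbf{q}}=\mathbf{s}-AL\mathbf{s},\qquad \hat{\mathbf{y}}-\mathbf{y}=L\mathbf{r}. \tag{6}$$

The first two identities and (3) give

$$2\|A\|\,(\|\hat{\mathbf{y}}\|+\|\hat{\mathbf{q}}\|)\le\kappa_A\|\mathbf{s}\|. \tag{7}$$

By (4), $\mathbf{r}=\mathbf{e}-E\hat{\mathbf{y}}-F\hat{\mathbf{q}}$. Therefore

$$\|\mathbf{r}\|\le\epsilon\|\mathbf{b}\|+\epsilon\kappa_A(\|\mathbf{b}\|+\|\mathbf{r}\|)\le2\epsilon\kappa_A\|\mathbf{b}\|+\tfrac13\|\mathbf{r}\|,$$

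so $\|\mathbf{r}\|\le3\epsilon\kappa_A\|\mathbf{b}\|$. The last identity in (6) now gives the first inequality of (5). The second follows from $2\chi_A\|A\|\le\kappa_A$. ∎

## 4 Obtaining V for Theorem 2

The main theorem is now proved. To apply it, one needs a $V$ that can be computed accurately and whose $\theta$ is bounded independently of $D$. We use Vavasis's greedy construction and shorten its analysis.

Number the rows so that $d_1\le\cdots\le d_m$. This changes neither $\mathbf{y}$ nor any of the norms. Scan the rows $\mathbf{a}_1^T,\ldots,\mathbf{a}_m^T$ of $A$ in order, keeping each row that is independent of those already kept. Call the $n$ kept rows *basic*, and let $B$ be the nonsingular matrix they form.

A nonbasic row $j$ depends on the basic rows that precede it:

$$\mathbf{a}_j+\sum_{i<j,\ i\text{ basic}}z_{ij}\,\mathbf{a}_i=\mathbf{0}. \tag{8}$$

Set $z_{jj}=1$, and set the remaining $z_{ij}$ to zero. This defines an $m\times(m-n)$ matrix $Z$, with columns labeled by the nonbasic indices, such that $A^TZ=0$. For a scale factor $\sigma>0$, define $V$ by

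$$v_{ij}=\sigma\,(d_i/d_j)\,z_{ij}. \tag{9}$$

Then $A^TD^{-1}V=0$. Only positions with $i\le j$ are occupied, and there $d_i/d_j\le1$. Thus the weights enlarge neither the entries of $Z$ nor the errors made in those positions.

We use two elementary properties of $p$-norms. The norm of a matrix bounds that of every submatrix, and hence the magnitude of every entry. Conversely, a matrix with at most $m$ rows and $m$ columns has norm at most $m$ times the largest magnitude of an entry.

**Lemma 1.** *We have $\|B^{-1}\|\le\chi_A$ and $\|AB^{-1}\|\le\bar\chi_A$. Moreover, for all $i$, $j$, and $\mathbf{q}$,*

$$|z_{ij}|\le\bar\chi_A,\qquad |v_{ij}|\le\sigma\bar\chi_A,\qquad \|V\mathbf{q}\|\ge\sigma\|\mathbf{q}\|. \tag{10}$$

The limit argument in the proof is standard, and Vavasis uses it for $B^{-1}$. Monteiro, O'Neal, and Tsuchiya [2004] combine the greedy basis with the bound on $AB^{-1}$ in their work on preconditioning.

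**Proof.** Let $P$ be the $n\times m$ matrix that selects the basic coordinates, so that $B=PA$. In the formula for $L$, replace $D^{-1}$ by the diagonal matrix with 1 in the basic positions and $t>0$ elsewhere. As $t\to0$, the result tends to $(B^TB)^{-1}B^TP=B^{-1}P$. Hence $\|B^{-1}P\|\le\chi_A$ and $\|AB^{-1}P\|\le\bar\chi_A$. Deleting the zero columns gives the first two claims.

Up to sign, every nonzero $z_{ij}$ is an entry of $AB^{-1}$. This includes $z_{jj}=1$, since $AB^{-1}$ contains an identity matrix. So $|z_{ij}|\le\bar\chi_A$, and (9) gives the bound on $v_{ij}$. Finally, the nonbasic rows of $V$ form $\sigma I$. ∎

In particular, if $\sigma$ is chosen to make $\|V\|=\|A\|$, then $\|A\|\le m\sigma\bar\chi_A$. So (3) holds with $\theta=m\bar\chi_A$, for every $D$.

We now allow roundoff. For each nonbasic $j$, compute the coefficients $\hat z_{ij}$ in (8) by solving $\mathbf{w}^TB=-\mathbf{a}_j^T$. Discard the components with $i>j$, whose exact values are known to be zero. Form $\hat V$ from (9), with $\hat v_{jj}=\sigma$ and with zeros in the unoccupied positions. Then solve (2) with $\hat V$ in place of $V$. We make the following assumptions, where $\delta$ measures the working precision.

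**A3.** *The tests for dependence in the scan are answered correctly.*

**A4.** *Each linear solve is exact for a matrix and a right-hand side that have each been perturbed by at most $\delta$ times their norm.*

**A5.** *Each expression $\sigma(d_i/d_j)\hat z_{ij}$ is evaluated with relative error at most $\delta$, and $\sigma$ is chosen so that $\|A\|/2\le\|\hat V\|\le2\|A\|$.*

Assumption A3 is tacit in Vavasis [1992]. For network incidence matrices it is automatic, since the scan is a spanning tree computation. The discarding step is also implicit there: the componentwise error bound in that paper requires every zero of $Z$ to be computed as zero. We need this only for the zeros known in advance.

**Theorem 3.** *Assume A1–A5, and put $\mu=m\,\chi_A\bar\chi_A\|A\|$. If $\delta\le1/(400\mu^2)$, then the computed $\hat{\mathbf{y}}$ satisfies*

$$\|\mathbf{y}-\hat{\mathbf{y}}\|\le400\,\delta\,\mu^2\chi_A\|\mathbf{b}\|.$$

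Neither the restriction on $\delta$ nor the bound involves $D$, so the method is stable in Vavasis's sense.

**Proof.** Write $\tau=\chi_A\|A\|$. Then $1\le\bar\chi_A\le\tau\le\mu=m\tau\bar\chi_A$ and $\delta\tau\le1/400$.

Consider one solve $\mathbf{w}^TB=-\mathbf{a}_j^T$. By Lemma 1, $\|\mathbf{w}^T\|\le\bar\chi_A$. By A4, $\hat{\mathbf{w}}^T(B+\Delta)=-\mathbf{a}_j^T+\mathbf{f}^T$ with $\|\Delta\|,\|\mathbf{f}^T\|\le\delta\|A\|$. Therefore

$$(\hat{\mathbf{w}}-\mathbf{w})^T=(\mathbf{f}^T-\hat{\mathbf{w}}^T\Delta)B^{-1}.$$

The norm $g$ of this row satisfies $g\le\delta\tau(1+\bar\chi_A+g)$, so $g\le4\delta\tau\bar\chi_A$. Since $d_i/d_j\le1$ in every occupied position, A5 and (10) give

$$|\hat v_{ij}-v_{ij}|\le\sigma\big((1+\delta)g+\delta\bar\chi_A\big)\le7\sigma\delta\tau\bar\chi_A. \tag{11}$$

We apply Theorem 2 to the exact matrix $V$ with this same $\sigma$. By A5, (10), and (11),

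$$\|A\|\le2\|\hat V\|\le2m\sigma\bar\chi_A(1+7\delta\tau)\le3m\sigma\bar\chi_A.$$

Thus (3) holds with $\theta=3m\bar\chi_A$, and $\kappa_A\le2\tau+12m\bar\chi_A^2\le14\mu$.

Next, $\sigma\le\|\hat V\|\le2\|A\|$, so (11) gives $\|\hat V-V\|\le14\mu\delta\|A\|$. The final solve perturbs $[A,\hat V]$ by at most $3\delta\|A\|$ and $\mathbf{b}$ by at most $\delta\|\mathbf{b}\|$. Hence (4) holds with $\|[E,F]\|\le17\mu\delta\|A\|$, and we may take $\epsilon=9\mu\delta$. Then $3\epsilon\kappa_A\le378\mu^2\delta\le1$, and (5) gives the result. ∎

No lower bound on the nonzero entries of $Z$ was needed. This is why Lemma 3 of Vavasis [1992], and the duality theory in Section 3 of that paper which supports it, can be omitted.

## 5 Open questions

We leave two questions unanswered.

1. What are the smallest powers of $m$, $\chi_A\|A\|$, and $\bar\chi_A$ for which a bound like that of Theorem 3 holds? We have not tried to optimize them.

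2. Vavasis asks about block-diagonal $D$ whose blocks are related to the structure of $A$. Such a $D$ need not preserve signs. For which structures does a finite set of test vectors still prove the norm bound?
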